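\documentclass{article}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\ac}{\mathbf{a}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Tangent-Plane Proof of Convergence for\\
Generalized Continuous-Time Models of Nesterov's Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park, Cho and Yang introduced two families of differential equations that model Nesterov's accelerated gradient methods, one for convex and one for uniformly convex objectives. Their main theorem states that an energy function is non-increasing along both families, which yields an $O(e^{-\beta(t)})$ convergence rate. We give a simpler proof of this theorem in full generality. First, we use an integrating factor to write both families as one equation, driven by the gradient of a convex function. Second, we account for the lookahead point by checking the sign of an affine function at two points. The theorem then follows from a single chain of four inequalities. The chain involves no case distinction, no three-point identity, and no computation with the lookahead coefficient.
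\end{abstract}

\section{Introduction}\label{sec:intro}

The accelerated gradient method of \citet{nesterov1983} evaluates the gradient at an extrapolated point instead of the current iterate. This lookahead disappears in the best-known ordinary differential equation (ODE) models of the method \citep{su2016,wibisono2016,wilson2021}. \citet{park2024} retain it. Their generalized models evolve a pair $(X,Z)$ in a Bregman geometry and evaluate the gradient at an arbitrary point $Y$ of the segment $[X,Z]$. Several earlier models are special cases, so one convergence theorem \citep[Theorem~3.1]{park2024} covers them together.

To our knowledge, the only existing proof of the full theorem is the original one. It consists of two separate computations, for convex and for uniformly convex objectives. Each splits an inner product according to the position of $Y$, estimates the pieces, and recombines them. The second also introduces three auxiliary Bregman divergences, which are then cancelled or discarded with the help of the three-point identity. We show that this bookkeeping can be avoided.

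\subsection{Contributions}

The energy is the sum of a Bregman term and an objective term. Our proof compares their rates of change with the heights of two tangent planes of the objective, both measured above $Z$. Up to a common positive factor, the Bregman term falls at a rate at least the height of the tangent plane at $Y$, and the objective term rises at a rate at most the height of the tangent plane at $X$. The first height is at least the second, because $Y$ lies between $X$ and $Z$.

The paper contains the following.
\begin{itemize}
\item We prove the theorem of \citet{park2024}, with the same energy and the same constant, by one short argument for both models (Section~\ref{sec:main}).
\item We compare this argument with the original, and read off from it the exact rate of energy dissipation for a slightly larger class of models (Section~\ref{sec:rel}).
\end{itemize}

\subsection{Related work}

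\citet{su2016} derived an ODE model for Nesterov's method, and \citet{krichene2015} extended it to mirror descent. \citet{wibisono2016} and \citet{wilson2021} introduced the Bregman Lagrangian flows, which are the case $Y=X$ of the models below, together with the energy functions studied here. \citet{muehlebach2019} proposed Euclidean models with a lookahead gradient. \citet{attouch2022} analyzed Euclidean dynamics corresponding to $Y=Z$ by time scaling and averaging of gradient flow. The general models and Theorem~\ref{thm:main} are due to \citet{park2024}.

The devices in our proof have precedents. \citet{kim2023} treated convex and uniformly convex objectives together by placing a time-dependent weight on the Bregman term. \citet{toyoda2024} allowed more general weights, in a proof based on the three-point identity, and \citet{he2026} gave a related Euclidean analysis. These flows all have $Y=X$.

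Uniform convexity of $f$ with respect to $g$ is equivalent to convexity of the shifted objective $f-\mu g$ \citep{lu2018}. \citet{zhou2020} used a shifted objective to design accelerated methods. Closest to our reformulation, \citet{chen2026} wrote the uniformly convex flow with $Y=X$ and constant coefficients in terms of $\nabla(f-\mu g)$, and analyzed it with a different energy.

Finally, arguing with affine lower bounds on the objective is the idea behind estimate sequences \citep{nesterov2018} and the approximate duality gap technique \citep{diakonikolas2019}. Lemma~\ref{lem:tangent} is an elementary fact about convex functions, for which we claim no novelty. Our contribution is the way these ingredients are combined to shorten the proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convex functions and tangent planes}

Let $f:\R^n\to\R$ be convex and continuously differentiable. Following \citet{park2024}, we assume that $f$ attains its minimum at the origin and that the minimum is zero, so that $f\ge f(0)=0$.

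For a differentiable function $\phi$, we denote its \emph{tangent plane at $x$} by
\[
T_x\phi(u)=\phi(x)+\langle\nabla\phi(x),u-x\rangle .
\]
This expression is affine in $u$, linear in $\phi$, and equal to $\phi(x)$ at $u=x$. If $\phi$ is convex, then $T_x\phi\le\phi$.

\subsection{Bregman divergences}

The \emph{Bregman divergence} of $\phi$ is $D_\phi(u,x)=\phi(u)-T_x\phi(u)$. Fix a continuously differentiable, strictly convex function $g:\R^n\to\R$. We say that $f$ is \emph{$\mu$-uniformly convex with respect to $g$} if $D_f\ge\mu D_g$, that is, if $f-\mu g$ is convex.

Adding a constant to $g$ changes neither $\nabla g$ nor $D_g$. We therefore take $g(0)=0$, so that
\begin{equation}\label{eq:breg}
D_g(0,Z)=\langle\nabla g(Z),Z\rangle-g(Z).
\end{equation}
When \eqref{eq:breg} is differentiated along a curve $Z(t)$, the two terms containing $\dot Z$ cancel. This gives the standard rule
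\begin{equation}\label{eq:rule}
\frac{d}{dt}D_g(0,Z)=\Big\langle\frac{d}{dt}\nabla g(Z),Z\Big\rangle ,
\end{equation}
which the original proof also uses. For completeness, Appendix~\ref{app:rule} checks that it holds even when only $\nabla g(Z)$, and not $Z$, is differentiable.

\subsection{Generalized ODE models}

Let $\ac:[0,\infty)\to[0,1]$ be measurable, and let $\alpha,\beta:[0,\infty)\to\R$ satisfy
\begin{equation}\label{eq:scaling}
e^{\alpha}\ge\dot\beta>0 .
\end{equation}
Both models of \citet{park2024} contain the equations
\begin{equation}\label{eq:XY}
Y=X+\ac\,(Z-X),\qquad \dot X=e^{\alpha}(Z-X).
\end{equation}
For convex $f$, we set $\mu=0$, and the remaining equation is
\begin{equation}\label{eq:C}\tag{G-ODE-C}
\frac{d}{dt}\nabla g(Z)=-e^{\alpha+\beta}\nabla f(Y).
\end{equation}
For $f$ that is $\mu$-uniformly convex with respect to $g$, where $\mu>0$, it is
\begin{equation}\label{eq:UC}\tag{G-ODE-UC}
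\frac{d}{dt}\nabla g(Z)=-\dot\beta\big(\nabla g(Z)-\nabla g(Y)\big)-\frac{e^{\alpha}}{\mu}\nabla f(Y).
\end{equation}

Solutions may be understood in either usual sense. In the classical sense, $\beta$, $X$ and $\nabla g(Z)$ are differentiable. In the Carath\'eodory sense, they are locally absolutely continuous, and relations involving time derivatives hold almost everywhere. In both cases $Z$ is continuous.\footnote{This is automatic. The map $\nabla g:\R^n\to\R^n$ is continuous and injective, so by invariance of domain it is a homeomorphism onto its image.}

\citet{park2024} also assume that $\nabla f$ is Lipschitz, that the minimizer is unique, that $X(0)=Z(0)$, and that $\beta(t)\to\infty$. Neither their proof nor ours uses these conditions, so we omit them.

\section{A Single Lyapunov Argument for Both Models}\label{sec:main}

We first merge the two models, then compare two tangent planes, and finally prove the theorem.

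\subsection{Reformulation via the weight $w$}\label{sec:weight}

Let $w=1$ for \eqref{eq:C} and $w=\mu e^{\beta}$ for \eqref{eq:UC}. The energy function of \citet{park2024} is then
\begin{equation}\label{eq:energy}
\E=w\,D_g(0,Z)+e^{\beta}f(X).
\end{equation}
For both models $\dot w=\mu\dot\beta e^{\beta}$, so \eqref{eq:scaling} gives
\begin{equation}\label{eq:w}
0\le\dot w\le\mu e^{\alpha+\beta}.
\end{equation}
After multiplication by $w$, each of \eqref{eq:C} and \eqref{eq:UC} reads
\begin{equation}\label{eq:one}
\frac{d}{dt}\big(w\nabla g(Z)\big)=-\nabla F(Y),
\qquad\text{where}\quad F=e^{\alpha+\beta}f-\dot w\,g .
\end{equation}
At each fixed time, $F(0)=0$. Moreover, $F=e^{\alpha+\beta}(f-\mu g)+(\mu e^{\alpha+\beta}-\dot w)g$ is convex by \eqref{eq:w}.

\subsection{Why is the lookahead harmless? Tangent planes along a segment}

\begin{lemma}\label{lem:tangent}
If $y$ lies on the segment $[x,z]$, then $T_yf(z)\ge T_xf(z)$.
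\end{lemma}

\begin{proof}
We may assume $y\ne x$. Each tangent plane lies below $f$ and touches it at its base point, so the affine function $T_yf-T_xf$ is nonpositive at $x$ and nonnegative at $y$. Along the ray from $x$ through $y$, it therefore stays nonnegative from $y$ onward, and in particular at $z$.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}[{\citealp[Theorem~3.1]{park2024}}]\label{thm:main}
Assume \eqref{eq:scaling}, and let $(X,Y,Z)$ satisfy \eqref{eq:XY}. Suppose either that $f$ is convex and \eqref{eq:C} holds, or that $f$ is $\mu$-uniformly convex with respect to $g$ and \eqref{eq:UC} holds. Then the energy \eqref{eq:energy} is non-increasing, and
\[
f(X(t))\le e^{-\beta(t)}\E(0)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
The product rule, together with \eqref{eq:breg}, \eqref{eq:rule} and \eqref{eq:one}, gives
\[
\frac{d}{dt}\big(wD_g(0,Z)\big)
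=\Big\langle\frac{d}{dt}\big(w\nabla g(Z)\big),Z\Big\rangle-\dot w\,g(Z)
=-\langle\nabla F(Y),Z\rangle-\dot w\,g(Z).
\]
Since $\langle\nabla F(Y),Z\rangle=T_YF(Z)-T_YF(0)$, we obtain
\begin{align*}
-\frac{d}{dt}\big(wD_g(0,Z)\big)
&\ge T_YF(Z)+\dot w\,g(Z)
 &&\text{as } T_YF(0)\le F(0)=0\\
&\ge T_Y(F+\dot w g)(Z)=e^{\alpha+\beta}\,T_Yf(Z)
 &&\text{as } g\ge T_Yg,\ \dot w\ge0\\
&\ge e^{\alpha+\beta}\,T_Xf(Z)
 &&\text{by Lemma~\ref{lem:tangent}}\\
&= e^{\beta}\big(e^{\alpha}f(X)+\langle\nabla f(X),\dot X\rangle\big)
 &&\text{by \eqref{eq:XY}}\\
&\ge\frac{d}{dt}\big(e^{\beta}f(X)\big)
 &&\text{as } e^{\alpha}\ge\dot\beta,\ f\ge0 .
\end{align*}
Thus $\dot\E\le0$. Because $wD_g\ge0$, it follows that $e^{\beta(t)}f(X(t))\le\E(t)\le\E(0)$.
\end{proof}

\section{Relationships with Existing Analyses}\label{sec:rel}

The proof of Theorem~\ref{thm:main} is complete. This section identifies the steps it removes and records one by-product.

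\subsection{The tangent-plane argument and the proof of \citet{park2024}}

The theorem prescribes the energy, so both proofs differentiate the same function. They differ in how they determine the sign of the derivative, as summarized in Table~\ref{tab:compare}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \citet[Appendix~B.1]{park2024} & Section~\ref{sec:main}\\
\midrule
Estimates of $\dot\E$ & one for each model & one in total\\
Uses of uniform convexity & two & one\\
Auxiliary divergences & $D_g(0,Y)$, $D_g(Y,X)$, $D_g(Z,Y)$ & none\\
Three-point identity & used & not used\\
Weights $\ac$ and $1-\ac$ & tracked in both estimates & absent\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

For the lookahead, the original proof splits $\langle\nabla f(Y),Z\rangle$ using $Z=Y+(Z-Y)$. It bounds the first part by two convexity inequalities and the second by monotonicity of $\nabla f$, and then adds the resulting terms with weights $\ac$ and $1-\ac$. This is done once for each model. Lemma~\ref{lem:tangent} isolates the comparison between $X$ and $Y$ that is implicit in this computation and proves it from two signs.

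For uniform convexity, the original proof carries Bregman remainders through these estimates. It then expands the damping term of \eqref{eq:UC} by the three-point identity, cancels $D_g(0,Y)$, and discards $D_g(Y,X)$ and $D_g(Z,Y)$. In \eqref{eq:one} there is no damping term to expand: its $Z$-part is absorbed by the derivative, and its $Y$-part by $F$. The required cancellation is then just the linearity of $\phi\mapsto T_Y\phi$.

\subsection{General weights and the flow of \citet{kim2023}}

The proof uses the weight only through its positivity, \eqref{eq:w} and \eqref{eq:one}. Keeping the slack in each of its four inequalities gives the following statement.

\begin{corollary}\label{cor:weights}
Let $f$ be $\mu$-uniformly convex with respect to $g$, where $\mu\ge0$, and assume \eqref{eq:scaling}. Let $w$ be any positive function that has the same regularity as $\beta$ and satisfies \eqref{eq:w}. Then the conclusions of Theorem~\ref{thm:main} hold for every solution of \eqref{eq:XY} and \eqref{eq:one}. Moreover,
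\begin{equation}\label{eq:diss}
\begin{split}
-\dot\E={}&D_F(0,Y)+\dot w\,D_g(Z,Y)\\
&+e^{\alpha+\beta}\big(D_f(Z,X)-D_f(Z,Y)\big)+(e^{\alpha}-\dot\beta)e^{\beta}f(X),
\end{split}
\end{equation}
and each of the four terms on the right is nonnegative.
\end{corollary}

The verification is in Appendix~\ref{app:cor}. With $w=1+\mu e^{\beta}$ and $\ac=0$, equations \eqref{eq:XY} and \eqref{eq:one} form the unified Bregman Lagrangian flow of \citet{kim2023}, and \eqref{eq:energy} is their energy. Hence their convergence bound remains valid under any lookahead $\ac(t)\in[0,1]$.

\section{Concluding Remarks}

We have proved the convergence theorem of \citet{park2024} by comparing two tangent planes above the point $Z$. Uniform convexity enters only through the convexity of $F$, and the lookahead only through the inclusion $Y\in[X,Z]$. Like the original theorem, the argument concerns continuous time. It would be interesting to know whether the third term of \eqref{eq:diss}, which vanishes without lookahead, can absorb discretization errors in an equally short analysis of discrete-time methods.

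\appendix

\section{Proofs}

\subsection{Proof of \eqref{eq:rule} without differentiability of $Z$}\label{app:rule}

Let $Z$ be continuous, and put $p=\nabla g(Z)$ and $G=D_g(0,Z)$. Apply $T_xg(u)\le g(u)$ to the points $Z(s)$ and $Z(t)$ in both orders. By \eqref{eq:breg}, the two inequalities become
\[
\langle p(t)-p(s),Z(s)\rangle\le G(t)-G(s)\le\langle p(t)-p(s),Z(t)\rangle .
\]
Dividing by $t-s$ and letting $s\to t$ shows that $\dot G=\langle\dot p,Z\rangle$ wherever $\dot p$ exists. Since $Z$ is locally bounded, the same bounds show that $G$ is locally absolutely continuous whenever $p$ is. Hence $\E$ is differentiable along classical solutions and locally absolutely continuous along Carath\'eodory solutions. In both cases, $\dot\E\le0$ implies that $\E$ is non-increasing.

\subsection{Proof of Corollary~\ref{cor:weights}}\label{app:cor}

As in Section~\ref{sec:weight}, $F$ is convex and $F(0)=0$, so the proof of Theorem~\ref{thm:main} applies unchanged. The slacks in its four inequalities are, in order,
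\begin{align*}
-T_YF(0)&=D_F(0,Y),\\
\dot w\big(g(Z)-T_Yg(Z)\big)&=\dot w\,D_g(Z,Y),\\
e^{\alpha+\beta}\big(T_Yf(Z)-T_Xf(Z)\big)&=e^{\alpha+\beta}\big(D_f(Z,X)-D_f(Z,Y)\big),\\
e^{\alpha+\beta}f(X)-\dot\beta e^{\beta}f(X)&=(e^{\alpha}-\dot\beta)e^{\beta}f(X).
\end{align*}
Each is nonnegative. Their sum is the difference between the two ends of the chain, which is $-\dot\E$.

\end{document}
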